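# Recovering a convex interface from finitely many heteroscedastic projections: a polynomial-time algorithm and minimax rates for generic directions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We reconstruct a convex body in the unit disc from projections in $k$ fixed directions. The errors are independent, with known and unequal variances, and their total precision $W$ is assumed to be spread evenly over the detectors. First, for almost every set of $k\ge4$ directions, we give an algorithm that reads the data once, runs in polynomial time, and has area error bounded by a negative power of $W$. Second, for almost every set of $k\ge 7$ directions, the minimax risk under Gaussian errors is of exact order $W^{-1/4}$. This rate is attained by a second estimator, which is not known to be efficient. Both results follow from a stability estimate that allows one of the two bodies to be nonconvex. For convex pairs and integrated projections, it gives the optimal Hölder exponent for every set of at least three directions. No smoothness or curvature condition is imposed.

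**Keywords:** computerized tomography; heteroscedasticity; Hammer's X-ray problem; online algorithm; minimax rate

**Mathematics Subject Classification:** 44A12, 52A10, 62G05, 65R32

## 1. Introduction

Let $K$ be an unknown convex body in the unit disc $B$, and let $U=\{n_1,\dots,n_k\}$ be pairwise nonparallel unit vectors. The projection $X_jK(x)$ is the length of the chord $K\cap\{z:n_j\cdot z=x\}$. We observe
$$y_{ji}=X_jK(x_{ji})+\sigma_{ji}\varepsilon_{ji},\tag{1.1}$$
where the points $x_{ji}\in[-1,1]$ are fixed, the $\sigma_{ji}>0$ are known, and the $\varepsilon_{ji}$ are independent with mean $0$ and variance $1$. The total precision is $W=\sum_{j,i}\sigma_{ji}^{-2}$.

Hu [1] treats one regression of this kind by a weighted online spline, and uses it to locate the kinks in one projection of a triangle. The goal behind that experiment is the interface $\partial K$ itself. We ask how much precision and how much computation this goal requires.

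For exact data, this is Hammer's problem [2, 3]. Gardner and McMullen [4] proved that the projections determine every convex body unless the beam directions are among the edge directions of an affinely regular polygon. Thus four suitable directions suffice. Volčič [5] proved continuity of the inverse map. Longinetti [6] and Dulio et al. [7] bounded the distance between bodies with equal projections in terms of the number of directions, and derived related stability estimates.

For noisy data, Gardner and Kiderlen [8] constructed a strongly consistent least squares estimator. It requires a nonconvex global minimization and has no known rate. Rates are available for other data, such as support functions [9] or the full Radon transform [10]. For fixed directions and arbitrary convex bodies, we know of no published convergence rate or polynomial-time guarantee.

We introduce an arithmetic property of $U$, its *type* $\tau\ge1$ (Definition 1). Almost every $U$ with $k\ge4$ has finite type, and almost every $U$ with $k\ge7$ has type $1$. Under the design condition (2.3), we prove the following.

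- If $U$ has type $\tau$, one pass over the data and $W^{O(k)}$ further operations give area error $O(W^{-1/(6+18\tau)})$ in probability. Without finite type, no estimator has a polynomial rate, even for equispaced Gaussian data.
- If $U$ has type $\tau$, a minimum distance estimator has risk $O(W^{-1/(2+2\tau)})$. For $\tau=1$ and Gaussian errors, this is the minimax order.

Several ideas are borrowed. Pairing the components of a symmetric difference and using their first moments comes from [4]. Guessing extreme points and reducing to 2-satisfiability comes from discrete tomography [11, 12]. Brunetti and Daurat [13] combined this with a relaxation of convexity to recover convex lattice sets from exact data. The merging step in Lemma 4 is persistence simplification [14]. Our main task is to make the pairing quantitative under noise, both for convex bodies and for the relaxed class.

Section 2 describes the algorithms and Section 3 estimates their error. Section 4 concerns the choice of directions. Section 5 gives two extremal examples, Section 6 proves the statistical results, and Section 7 lists what remains open.

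## 2. Problem statement and algorithm design

### 2.1. Setting

We identify $\mathbb R^2$ with $\mathbb C$, write $|\cdot|$ for area, and assume $k\ge3$. Let $\mathcal K$ be the class of convex bodies in $B$. Put
$$F_jK(x)=|K\cap\{n_j\cdot z>x\}|,\qquad d_U(K,L)=\max_j\|F_jK-F_jL\|_\infty .$$
Note that $d_U(K,L)\le\max_j\|X_jK-X_jL\|_{L^1}$. Unless stated otherwise, positive constants $c,C$ may depend on $U$, on $\tau$, and on $\lambda$ in (2.3).

For an integer $q\ge1$, the set $\mathcal R_q=\{z:z^q\in\mathbb R\}$ consists of $q$ equally spaced lines. For a real linear map $A$ of the plane, let
$$\Delta_q(A)=\max_j\operatorname{dist}(An_j,\mathcal R_q).$$

**Definition 1.** *Let $\tau\ge1$. The set $U$ has type $\tau$ if there is $c>0$ such that*
$$\Delta_q(A)\ge c\,\big(|\det A|/q^2\big)^\tau\qquad\text{for all }q\ge1,\ \|A\|\le1.\tag{2.1}$$

By scaling, it suffices to check (2.1) for $\|A\|=1$. The exceptional case in [4] is that $\Delta_q(A)=0$ for some $q$ and some invertible $A$.

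We use two facts about moments. First, the functions $1$, $n_j\cdot z$ and $(n_j\cdot z)^2$, $j\le3$, span the quadratic polynomials. Hence, after integration by parts, knowing the $F_jK$ within $\delta$ gives the moments of $K$ of order at most two within $C\delta$. Second, by [15, Theorem 4.1], a planar convex body with centroid $0$ and identity covariance satisfies
$$\sqrt2\,B\subset K\subset\sqrt8\,B.\tag{2.2}$$
In particular, the covariance $\Sigma_K$ of any planar convex body satisfies $\det\Sigma_K\asymp|K|^2$.

**Definition 2.** *Fix a sufficiently small absolute constant $r_0>0$. A convex body is **round** if it lies between $r_0B$ and $B$. A polygon $L$ is **admissible** if:*

- *it is star-shaped about $0$, with a radial function $\rho_L$ that takes values in $[r_0,1]$ and is $r_0^{-1}$-Lipschitz;*
- *for each $j$, the height $n_j\cdot z$ decreases strictly along both boundary paths from its highest to its lowest vertex.*

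An admissible polygon need not be convex, but its sections by the lines $n_j\cdot z=x$ are intervals. A convex body containing $rB$ satisfies $|\rho'|\le\rho^2/r$, so round bodies obey the same Lipschitz bound.

### 2.2. The online stage

Let $W\ge1$, and divide $[-1,1]$ into $M=\lceil\sqrt W\rceil$ equal cells $I_m$. We assume that, for a fixed $\lambda>0$,
$$W_{jm}:=\sum_{i:\,x_{ji}\in I_m}\sigma_{ji}^{-2}\ \ge\ \lambda W/M\qquad\text{for all }j,m.\tag{2.3}$$
Within a cell, the variances are arbitrary.

**Algorithm 1** Online integrated projections.

**Require:** $M$ and the stream (1.1).
**Ensure:** Estimates $\hat F_j$ of $F_jK$.

1. For each observation, add $\sigma_{ji}^{-2}$ to $W_{jm}$ and $\sigma_{ji}^{-2}y_{ji}$ to $Y_{jm}$, where $x_{ji}\in I_m$. Both counters start at $0$.
2. Put $\hat X_j=Y_{jm}/W_{jm}$ on $I_m$, and $\hat X_j=0$ outside $[-1,1]$.
3. Return $\hat F_j(x)=\int_x^\infty\hat X_j$.

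An update costs $O(1)$ operations, and $2kM$ numbers are stored.

**Lemma 1.** *Under (2.3), $\mathbb E\max_j\|\hat F_j-F_jK\|_\infty^2\le C/W$ for every $K\in\mathcal K$.*

*Proof.* The function $X_jK$ is unimodal with values in $[0,2]$, so its oscillations on the cells sum to at most $4$. The bias of $\hat F_j$ is therefore at most $8/M$. The random part interpolates the partial sums of $M$ independent centered variables, each of variance at most $4/(\lambda MW)$. Apply Doob's inequality. □

### 2.3. The reconstruction stage

**Algorithm 2** Reconstruction of the interface.

**Require:** $\delta\in(0,1]$ and functions $\hat F_j$ with $\|\hat F_j-F_jK\|_\infty\le\delta$.
**Ensure:** A polygon approximating $K$, or the empty set.

1. Estimate the area, the centroid $\hat z$ and the covariance $\hat\Sigma$ of $K$, using Riemann sums of mesh $\delta$. If the estimated area is at most $C_0\delta^{1/3}$, return the empty set. Here $C_0=C_0(U)$ is large.
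2. Change coordinates by $z=\hat z+Sz'$, where $S=5\hat\Sigma^{1/2}$. Transform the normals and the data accordingly. The data error becomes $\delta'=\delta/\det S$. Put $J=\lceil\delta'^{-1/2}\rceil$ and $h=1/J$.
3. For $x\in h\mathbb Z\cap[-1,1]$, estimate the averages of $X_jK$ on $[x-h,x]$ and $[x,x+h]$ by difference quotients of $\hat F_j$. Let $X_j^-(x)$ be the smaller estimate minus $12h$, and $X_j^+(x)$ the larger plus $12h$.
4. Consider polygons with vertices $r_le^{2\pi il/J}$, where $1\le l\le J$ and $r_l\in h^4\mathbb Z\cap[1/5,1]$. A *guess* specifies, for each $j$, the index and radius of a top and a bottom vertex. For every guess, find one solution of (C1)–(C3) below, if there is one.
5. Among the polygons found, choose $L$ minimizing $\max_{j,x}|F_jL(x)-\hat F_j(x)|$ over the grid of Line 3. Return it in the original coordinates.

To state the constraints, let $\Gamma_j$ be the broken line from the top vertex through $0$ to the bottom vertex. For a point $p$, let $l(p)$ index a nearest vertex ray. Call $p$ *inner* if $r_{l(p)}\ge|p|+30h$, and *outer* if $r_{l(p)}\le|p|-30h$.

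- **(C1)** $|r_{l+1}-r_l|\le30h$ for all $l$, cyclically.
- **(C2)** The guessed vertices have the guessed radii, and $n_j\cdot z$ decreases strictly along both paths from top to bottom.
- **(C3)** Let $p,p'\in2B$ be points of the grid $h\mathbb Zn_j+h\mathbb Zn_j^\perp$ with the same height $x\in[-1,1]$. If $|p-p'|>X_j^+(x)$, they are not both inner. If $|p-p'|<X_j^-(x)$ and $[p,p']$ meets $\Gamma_j$, they are not both outer.

**Theorem 1.** *Let $K\in\mathcal K$. Algorithm 2 uses $(2/\delta)^{O(k)}$ real-number operations and evaluations of the $\hat F_j$. If it passes Line 1, then in the new coordinates $K$ is round, the output $L$ is admissible, and $d_U(K,L)\le C\sqrt{\delta'}$.*

*Proof.* **Step 1: Cost.** There are at most $J^{10k}$ guesses. Introduce a Boolean variable for each statement $r_l\ge r$, together with the implications between consecutive thresholds.

A linear inequality in two radii is monotone in each radius. The pairs violating it therefore form a union of quadrants, and each quadrant is excluded by a clause with two literals. This encodes (C1) and (C2). Condition (C3) already consists of such clauses. Each guess thus gives a 2-satisfiability problem of size $J^{O(1)}$, which can be solved in linear time [16].

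**Step 2: Normalization.** The centroid and covariance have error at most $C\delta/|K|\le CC_0^{-3}|K|^2$. The least eigenvalue of $\Sigma_K$ is at least $c|K|^2$. For large $C_0$, (2.2) gives $\frac14B\subset K\subset\frac34B$ in the new coordinates. Hence $\rho_K$ is $3$-Lipschitz. Increasing $C_0$ also makes $h$ as small as needed.

**Step 3: Bands.** Each estimated average has error at most $2\delta'/h\le8h$. By unimodality, one of the two true averages is at most $X_jK(x)$. If $x$ lies in the support of $X_jK$, the support extends at least $1/4$ to one side. By concavity, the average on that side is at least $X_jK(x)-4h$. Since $X_jK$ has variation at most $4$, we obtain
$$X_j^-\le X_jK\le X_j^+,\qquad h\sum_x\big(X_j^+(x)-X_j^-(x)\big)\le Ch.\tag{2.4}$$

**Step 4: A feasible guess.** The numbers $g_l=1/\rho_K(2\pi lh)$ satisfy
$$g_{l-1}+g_{l+1}\ge2\cos(2\pi h)\,g_l.$$
These inequalities express convexity of the polygon with radii $1/g_l$. Replacing $g_l$ by $g_l+h$ creates a slack of at least $ch^3$. We can then round the radii to $h^4\mathbb Z$ one after another, moving each by at most $(2k+2)h^4$, so that no edge is perpendicular to any $n_j$. Indeed, each radius has at most $2k$ forbidden values.

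The result is a convex polygon $P\subset K$ with $0\le\rho_K(2\pi lh)-r_l\le2h$. It satisfies (C1), and it satisfies (C2) for its own extreme vertices. Its inner points lie in $K$, its outer points lie outside $K$, and $\Gamma_j\subset K$. So (2.4) gives (C3).

**Step 5: Misfit.** By (C1) and (C2), every solution for every guess is admissible. Let $L$ be any solution for the guess of Step 4. For a suitable $C$, all points of $L^-=(1-Ch)L$ are inner, and all points outside $L^+=(1+Ch)L$ are outer. By (C3), at every grid height,
$$X_jL^-\le X_j^++2h,\qquad X_jL^+\ge X_jP-(X_j^+-X_j^-)-2h .$$
The second inequality is trivial on lines missing $\Gamma_j$, because they miss $P$.

All these projections have bounded variation, since the perimeters are bounded. Their Riemann sums therefore have error $O(h)$. Also $|L^+\setminus L^-|+|K\setminus P|\le Ch$. Summing and using (2.4) gives $d_U(K,L)\le Ch$. Integrated projections are $2$-Lipschitz, so the polygon chosen in Line 5 satisfies the same bound. □

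## 3. Error estimation

We now pass from the misfit to the area error. In Sections 3.1 and 3.2, **constants depend only on $r_0$**. This matters because normalization can make the directions almost parallel.

### 3.1. The symmetric difference

Let $K$ be a round convex body. Let $L$ be a round convex body (the *convex case*) or an admissible polygon (the *relaxed case*). Suppose that $d_U(K,L)\le\delta$ with $\delta>0$, and put $D=|K\triangle L|$. Set
$$(\mu,\bar\delta)=(1/3,\ \delta)\ \text{ in the convex case},\qquad(\mu,\bar\delta)=(1/2,\ \delta^{2/3})\ \text{ in the relaxed case}.$$
Let $a=(C_1\delta)^{1/(1+\mu)}$, so that $a^{2-2\mu}\asymp\bar\delta$. We assume
$$D^2\ge C_2\bar\delta,\tag{3.1}$$
where $C_1$ is large and $C_2$ is large in terms of $C_1$.

We first arrange general position. Approximate the convex bodies by polygons, shrink the larger set by a factor $1-O(\delta)$, and rotate $K$ and the normals slightly. These changes affect only constants. We may thus assume that $|K|=|L|$, that the boundaries meet only in finitely many transversal crossings, and that the crossings have distinct heights for every $n_j$.

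The crossings divide $K\triangle L$ into *lenses* $E_l$, which lie alternately in $K$ and in $L$. Put $f=(\rho_K^2-\rho_L^2)/2$. We replace the polar angle $\phi$ by the area coordinate $t$, and define $V$ by
$$t=\int_0^\phi|f|,\qquad V(t)=\int_0^\phi f .$$
The function $V$ has period $D$, and its slope on each lens is $1$ or $-1$.

**Lemma 2.** *We have $\sum_l|E_l|^\mu\le C$. In the convex case, every convex body $Q$ satisfies*
$$\sum_l|Q\cap E_l|^{1/3}\le C|Q|^{1/3}.\tag{3.2}$$

*Proof.* Since $f$ is Lipschitz, a lens of angular length $\ell$ has area at most $C\ell^2$. This settles the relaxed case.

Next consider caps with disjoint interiors in a convex body. After an affine map, the body has area $1$ and bounded diameter. A cap whose open boundary arc has length $\ell_l$ and total turning $\vartheta_l$ has area at most $\ell_l^2\vartheta_l$. Since $\sum\ell_l\le C$ and $\sum\vartheta_l\le2\pi$, Hölder's inequality bounds the sum of the cube roots of the cap areas.

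In the convex case, the chords between consecutive crossings place the lenses of $K\setminus L$ in disjoint caps of $K$, and likewise for $L$. Apply the preceding bound to $Q\cap K$ and $Q\cap L$. □

Fix $n\in U$ and put $H_x=\{n\cdot z>x\}$. Let $z^+$ and $z^-$ be the highest and lowest crossings, with heights $h^+$ and $h^-$. Let $t_0$ be the coordinate of $z^+$. The lenses form two chains from $z^+$ to $z^-$: the counterclockwise chain $\mathcal C^+$ and the clockwise chain $\mathcal C^-$. Define
$$t^\pm(x)=t_0\pm|\mathcal C^\pm\cap H_x|,\qquad -1\le x\le1 .$$

**Lemma 3.** *(i) Up to null sets, $H_x$ contains some initial lenses of each chain and part of the next lens, and misses the rest. Consequently,*
$$|V(t^+(x))-V(t^-(x))|\le\delta.\tag{3.3}$$
*(ii) If $x>h^+$, then $H_x$ can meet only the two lenses at $z^+$, and their areas in $H_x$ differ by at most $\delta$. If $H_x$ also meets $K\cap L$, both areas are at most $\delta$. The symmetric statement holds below $h^-$.*

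*Proof.* On each of $\partial K$ and $\partial L$, the superlevel and sublevel sets of the height are arcs. Hence the crossing heights $h_0>\dots>h_r$ decrease along a chain. For the same reason, both boundary arcs of its $i$th lens lie below $h_{i-1}$ if $i>1$, and above $h_i$ if $i<r$. A lens lies in the convex hull of its boundary, which proves the first assertion. The difference in (3.3) therefore equals $|K\cap H_x|-|L\cap H_x|$.

The first part of (ii) follows. Now suppose that $H_x$ meets $K\cap L$. The ray through a highest point of $K\cap L$ meets both boundaries inside $H_x$. The arcs $H_x\cap\partial K$ and $H_x\cap\partial L$ contain no crossing, so they belong to the same lens. Thus $H_x$ meets no other lens. □

Noise can create or destroy small lenses, so we pair blocks of lenses instead. Adding small multiples of affine functions and rescaling, approximate $t^\pm$ within $\delta/2$ by strictly monotone functions with the same end values. Exchanging these two functions defines a decreasing involution $T$. Extend it to $\mathbb R$ by $T(t+D)=T(t)-D$. By (3.3), $\tilde V=V\circ T$ satisfies $\|\tilde V-V\|_\infty\le2\delta$.

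**Lemma 4.** *There are $b\in[a,2a-5\delta]$ and increasing crossing coordinates $s_i$, with $s_{i+2N}=s_i+D$, that have the following properties.*

*(i) On each block $G_i=[s_{i-1},s_i]$, the function $V$ stays between its end values. The blocks alternately rise and fall, by amounts $a_i\ge b+5\delta$. Within a block, $V$ never moves against the direction of the block by more than $b$.*

*(ii) $N\le Ca^{-\mu}$ and $\sum_{i=1}^{2N}a_i\ge D-Ca^{1-\mu}$.*

*(iii) For each $n\in U$ there is an even integer $\kappa$ such that $\tilde s_i=T(s_{\kappa-i})$ satisfies*
$$\tilde s_{i-1}<s_i<\tilde s_{i+1},\qquad|V(s_i)-\tilde V(\tilde s_i)|\le2\delta .$$
*In particular, $|a_i-a_{\kappa+1-i}|\le4\delta$.*

*Proof.* Work on the circle $\mathbb R/D\mathbb Z$, and start with the lenses as blocks. Repeatedly merge a block of least absolute increment $d$ with its two neighbors. On the merged block, $V$ stays between its end values, and any new backward movement is at most $d$. The successive values of $d$ are nondecreasing.

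When two blocks remain, $d$ is the oscillation of $V$. This exceeds $2a$, by (3.1) and the bound $D\le C\max_l|E_l|^{1-\mu}$.

Once all increments are at least $a$, Lemma 2 and subadditivity of $u^\mu$ show that there are at most $Ca^{-\mu}$ blocks. So at most $Ca^{-\mu}$ values of $d$ lie in $[a,2a]$. Since $a^{1+\mu}=C_1\delta$, some interval $(b,b+5\delta)\subset[a,2a]$ contains none of them. Stop merging when $d$ first exceeds $b$. This gives (i) and the bound on $N$. Lenses running against their block have area at most $2a$, and hence total area at most $Ca^{1-\mu}$. This proves (ii).

The images of the blocks under $T$ satisfy (i) for $\tilde V$. On a rising block of $V$, the function $\tilde V$ rises overall by more than $b$, and never drops by more than $b+4\delta$. This block therefore neither contains a falling block of $\tilde V$ nor lies in one. So it overlaps exactly one rising block of $\tilde V$. The same holds with the two functions exchanged.

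Number the blocks on $\mathbb R$ according to this order-preserving bijection. The preceding observations give the interlacing in (iii). Minima correspond to minima, so $\kappa$ is even. Finally, $s_i$ is an extremum of $V$ on $[s_{i-1},s_{i+1}]$, which contains $\tilde s_i$, and conversely. The two extreme values therefore differ by at most $2\delta$. □

Let $\kappa_j$ correspond to $n_j$. The reflections $i\mapsto\kappa_j+1-i$ and the shift by $2N$ generate a group acting on the block indices. Its translations form $(2N/q)\mathbb Z$ for some divisor $q$ of $N$. Reflections reverse parity, so every orbit has exactly $2q$ elements modulo $2N$.

We now trim the blocks so that this group preserves their masses exactly. Put
$$m_i=\Big(\min_{i'\text{ in the orbit of }i}a_{i'}-4a\Big)_+,\qquad m=\sum_{i=1}^{2N}m_i .$$
Then $a_i-m_i\le4a+8N\delta\le Ca$. By Lemma 4(ii) and (3.1),
$$D/2\le m\le D,\qquad m_i\le m/(2q).\tag{3.4}$$
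For $t\in G_i$, let $s$ be the end of $G_i$ where $V$ is least. Let $R(t)$ be the maximum of $V-V(s)$ between $s$ and $t$. Define a continuous nondecreasing function $\omega$, up to an additive constant, by
$$|\omega(t)-\omega(s)|=\min\{m_i,(R(t)-2a)_+\}.\tag{3.5}$$
Write $\omega_i=\omega(s_i)$, so that $\omega_i-\omega_{i-1}=m_i$.

The slope of $\omega$ is $0$ or $1$. Call a point of $K\triangle L$ *selected* if the slope at its coordinate is $1$, and let $\nu$ be area measure on the selected set. Its total mass is $m$. In each lens, the selected coordinates form an interval, possibly empty. The unselected area $u_l$ of a lens in $G_i$ is at most $b+a_i-m_i$. Thus
$$u_l\le\min\{|E_l|,Ca\}.\tag{3.6}$$

**Lemma 5.** *For $n\in U$, put*
$$\omega^\pm(x)=\omega(t_0)\pm\nu(\mathcal C^\pm\cap H_x),\qquad e(x)=|\omega^+(x)+\omega^-(x)-2\omega_{\kappa/2}|.$$
*Then $e(\pm1)\le5\delta$ and $\int_{-1}^1e(x)\,dx\le C\bar\delta$.*

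*Proof.* **Step 1.** Since $m_i=m_{\kappa+1-i}$, the function $\tilde\omega=2\omega_{\kappa/2}-\omega\circ T$ satisfies $\tilde\omega(\tilde s_i)=\omega_i$. It is obtained from $\tilde V$ by rule (3.5), with the same numbers $m_i$.

Between $s_i$ and $\tilde s_i$, both $V$ and $\tilde V$ stay within $b+4\delta\le2a$ of their extreme values. For example, if these are maxima and $s_i\le t\le\tilde s_i$, then
$$\tilde V(t)\ge\tilde V(s_i)-b\ge V(s_i)-b-2\delta,$$
which gives both bounds. The other cases are symmetric. Hence $\omega=\tilde\omega=\omega_i$ on this interval.

Any other point lies in a pair of corresponding blocks. There, both running maxima may be taken over the larger of their two ranges without changing $(R-2a)_+$. So $|\omega-\tilde\omega|\le4\delta$ everywhere, and
$$|\omega(t^+(x))+\omega(t^-(x))-2\omega_{\kappa/2}|\le5\delta.\tag{3.7}$$

**Step 2.** By Lemma 3(i), the line at height $x$ splits at most one lens $E_l$ in each chain, and
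$$|\omega^\pm(x)-\omega(t^\pm(x))|\le u_l .$$
The difference is zero at $x=\pm1$. Thus $e(\pm1)\le5\delta$ and $e\le Ca$. This proves the relaxed case.

**Step 3.** In the convex case, $g=1/\rho$ satisfies $g+g''\ge0$ as a measure for both bodies. Hence $f'$ has bounded variation. As $f'$ has mean zero on each lens, its essential suprema $\gamma_l=\sup_{E_l}|f'|$ satisfy $\sum\gamma_l\le C$.

Every unselected angle is joined to an end of its lens by unselected angles. Integrating $(f^2)'$ from that end gives $f^2\le2\gamma_lu_l$. So the radial thickness at unselected angles is at most $\theta_l=C\sqrt{\gamma_lu_l}$. By Cauchy–Schwarz, (3.6) and Lemma 2,
$$\sum_lu_l\theta_l\le C\Big(\sum_lu_l^3\Big)^{1/2}\le Ca^{4/3}\le C\delta.\tag{3.8}$$

Let $h^-<x<h^+$. Call the radial segments bounding the selected part of a lens its *cuts*. Along each chain, $H_x$ meets each boundary in an initial arc. If a cut lies in $H_x$, so does the part of the lens before it. If a cut misses $H_x$, so does the part after it. Therefore $\omega^\pm(x)=\omega(t^\pm(x))$ unless the line meets a cut. For the lens $E_l$, this happens on a set of heights of length at most $2\theta_l$. By (3.7) and (3.8), the range $(h^-,h^+)$ contributes at most $C\delta$.

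Let $x>h^+$. If $H_x$ meets $K\cap L$, Lemma 3(ii) gives $e(x)\le C\delta$. Otherwise, $e(x)$ is at most $C\delta$ plus the unselected area in $H_x$. Unselected points of $E_l$ lie within $\theta_l$ of $K\cap L$, so (3.8) again bounds the integral. The range $x<h^-$ is symmetric. □

### 3.2. From the pairing to the directions

**Theorem 2.** *Let $K$ and $L$ be as in Section 3.1, and assume (3.1). There are $q\ge1$ and a linear map $A$ with $\|A\|\le1$ such that*
$$\Delta_q(A)\le C\bar\delta/D,\qquad\frac{|\det A|}{q^2}\ge\begin{cases}cD&\text{in the convex case},\\ cD^3&\text{in the relaxed case}.\end{cases}$$

*Proof.* **Step 1: Phases.** Normalize $\omega$ by $\omega_{\kappa_1/2}=0$. Then $0$ and $m/2=\omega_{\kappa_1/2+N}$ are values of $\omega$ at block ends. Put
$$\alpha_j=2\pi\omega_{\kappa_j/2}/m,\qquad\beta_i=\pi(\omega_{i-1}+\omega_i)/m .$$
The $j$th reflection sends $\beta_i$ to $2\alpha_j-\beta_i$, and the shift by $2N/q$ adds $2\pi/q$. Hence $\alpha_j\in(\pi/q)\mathbb Z$.

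Let $Z$ have law $\nu/m$, and let $\beta$ be the phase $\beta_i$ of its block. Let $\Psi_j$ be a primitive of the step function equal to $\sin(\beta_i-\alpha_j)$ on $[\omega_{i-1},\omega_i]$. It is $1$-Lipschitz and even about $\omega_{\kappa_j/2}$. Since $\beta$ is constant on each lens, Lemma 3(i) gives, in direction $n_j$,
$$m\,\big|\mathbb E[\sin(\beta-\alpha_j)1_{Z\in H_x}]\big|=|\Psi_j(\omega^+(x))-\Psi_j(\omega^-(x))|\le e(x).$$
Also $\mathbb E\sin(\beta-\alpha_j)=0$ by symmetry. Lemma 5 therefore yields, for every Lipschitz function $g$,
$$|\mathbb E[\sin(\beta-\alpha_j)\,g(n_j\cdot Z)]|\le C\operatorname{Lip}(g)\,\bar\delta/D.\tag{3.9}$$

From now on, chains and heights refer to $n_1$. Write $Z=\xi n_1+\eta\,in_1$. By Lemma 5, as $x$ decreases from $1$ to $-1$, the function $\omega^+(x)$ increases from $O(\delta)$ to $m/2+O(\delta)$.

**Step 2: The coordinate $\eta$.** Take the rays from $0$ through a highest and a lowest point of $K\cap L$, choosing $z^\pm$ when possible. They form the graph $\eta=\varphi(\xi)$ of a $C$-Lipschitz function.

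If the upper ray misses $z^+$, it passes through a lens adjacent to $z^+$. The part of that lens between $z^+$ and the ray lies above height $h^+$, so its area is at most $\delta$ by Lemma 3(ii). The same holds for the lower ray. The values of $\omega$ at the two rays are thus $O(\delta)$ and $m/2+O(\delta)$.

It follows that $\sin\beta$ and $\eta-\varphi(\xi)$ have the same sign outside a set of $\nu$-mass $C\delta$. Together with (3.9) for $g=\varphi$, this gives
$$\mathbb E[\eta\sin\beta]\ge\chi-C\bar\delta/D,\qquad\chi:=\mathbb E\big[|\sin\beta|\,|\eta-\varphi(\xi)|\big].\tag{3.10}$$

**Step 3: An area bound.** Let $I$ be the interval of heights with $m/8\le\omega^+(x)\le3m/8$. The part of $\mathcal C^+$ with heights in $I$ has $\nu$-mass $m/4$. On this part $\beta\in[\pi/8,7\pi/8]$, so $\sin\beta\ge1/3$. By Markov's inequality, the set
$$Q=\{\xi\in I,\ |\eta-\varphi(\xi)|\le24\chi\}$$
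has $\nu(Q)\ge m/8$. It is a union of at most two parallelograms and has area $48\chi|I|$.

In the convex case, (3.2) and (3.4) give $m/8\le C(m/q)^{2/3}|Q|^{1/3}$. In the relaxed case, we use $|Q|\ge m/8$ and
$$m=\sum_l\nu(E_l)\le(m/q)^{1/2}\sum_l|E_l|^{1/2}\le C(m/q)^{1/2}.$$
Consequently,
$$\chi|I|\ge cq^2D\ \text{ (convex case)};\qquad\chi|I|\ge cD,\quad q\le C/D\ \text{ (relaxed case)}.\tag{3.11}$$
Both $\chi$ and $|I|$ are bounded, so both are at least $cD$. By (3.1), errors of size $C\bar\delta/D$ are small compared with $\chi$, $|I|$ and $\chi|I|$.

**Step 4: The case $q=1$.** Put $v=\mathbb E[Z\sin\beta]$. By (3.10), $cD\le|v|\le1$. By (3.9), $|v\cdot n_j|\le C\bar\delta/D$ for all $j$. The map $An=n\cdot v^\perp/|v|+i\,(n\cdot v)$ has norm $1$ and $|\det A|=|v|$, and it has the required properties.

**Step 5: The case $q\ge2$.** Put $An=\mathbb E[e^{i\beta}(n\cdot Z)]$. Then $\|A\|\le1$, and (3.9) gives $\Delta_q(A)\le C\bar\delta/D$.

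Let $\Psi$ be the odd primitive of the step function equal to $\cos\beta_i$ on $[\omega_{i-1},\omega_i]$. It is concave on $[0,m/2]$. Invariance under rotation by $2\pi/q$ gives $\mathbb E\cos\beta=0$, so $\Psi(m/2)=0$. By (3.4), the slope of $\Psi$ on $[0,m/16]$ is at least $\cos(3\pi/8)$. Thus $\Psi\ge0$ on $[0,m/2]$, and $\Psi\ge cm$ on $[m/8,3m/8]$. By Lemma 5,
$$\mathbb E[\xi\cos\beta]=\frac1m\int_{-1}^1\big(\Psi(\omega^+)-\Psi(\omega^-)\big)\,dx\ge c|I|-C\bar\delta/D .$$
Combining this with (3.9) and (3.10), we obtain
$$|\det A|=\big|\mathbb E[\xi\cos\beta]\,\mathbb E[\eta\sin\beta]-\mathbb E[\eta\cos\beta]\,\mathbb E[\xi\sin\beta]\big|\ge c\chi|I| .$$
Now (3.11) completes the proof. □

### 3.3. The reconstruction error

**Theorem 3.** *Suppose that $U$ has type $\tau$.*

*(a) For all $K,L\in\mathcal K$, we have $|K\triangle L|\le C\,d_U(K,L)^{1/(1+\tau)}$.*

*(b) For every $K\in\mathcal K$, the output $L$ of Algorithm 2 satisfies $|K\triangle L|\le C\delta^{1/(3+9\tau)}$.*

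*Proof.* Consider a change of coordinates $z=z_0+Sz'$ with $\|S\|\le C_*$, and put $s=|\det S|$. Areas and $d_U$ are divided by $s$, and the normals become $S^Tn_j/|S^Tn_j|$. Given $A'$ with $\|A'\|\le1$, apply (2.1) to $A=A'S^T/C_*$. In the new coordinates this gives
$$\Delta_q(A')\ge c\,(s|\det A'|/q^2)^\tau.\tag{3.12}$$

(a) Take any $\delta>d_U(K,L)$ with $\delta\le4$, put $D=|K\triangle L|$, and assume $|K|\ge|L|$. If $D^2\le C\delta$, there is nothing to prove. We may therefore assume that $\delta/D^2$, and hence $\delta/|K|^2$, is small.

Choose axes in which $\Sigma_K=\operatorname{diag}(\ell^2,w^2)$ with $w\le\ell\le1$. Then $\ell w\asymp|K|$. The centroids and covariances of $K$ and $L$ differ by at most $C\delta/|K|\le c'\ell w$, where $c'$ is as small as we wish.

Center at the centroid of $K$, and divide the two coordinates by $\ell$ and $w$. The centroid of $L$ is now within $c'$ of $0$. Its covariance has first diagonal entry within $c'$ of $1$, off-diagonal entry at most $c'$ in absolute value, and determinant of order $1$. Both eigenvalues are therefore of order $1$. By (2.2), a further fixed dilation makes both bodies round.

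Theorem 2 and (3.12) now give $C\delta/D\ge cD^\tau$. Let $\delta$ decrease to $d_U(K,L)$.

(b) If the algorithm stops in Line 1, then $|K|\le C\delta^{1/3}$. Otherwise, let $D'$ be the area error in the new coordinates. By Theorem 1, we are in the relaxed case with $\bar\delta=C\delta'^{1/3}$. Either $D'^2\le C\delta'^{1/3}$, or Theorem 2 and (3.12) give $(sD'^3)^\tau\le C\delta'^{1/3}/D'$. Since $s$ and $D'$ are bounded, both alternatives imply
$$(sD')^{1+3\tau}\le Cs^{1+2\tau}(\delta/s)^{1/3}\le C\delta^{1/3}.\qquad\square$$

**Remark 1.** *The output may be nonconvex. In the new coordinates, the Lipschitz bounds give $\|\rho_K-\rho_L\|_\infty\le C\sqrt{D'}$. Its convex hull therefore satisfies (b) with half the exponent.*

## 4. Parameters selection

It remains to choose the directions. A random choice suffices.

**Theorem 4.** *Let $k\ge4$, $\tau\ge1$ and $\tau>k/(2k-6)$. Then almost every $U\in(S^1)^k$ has type $\tau$. In particular, almost every $U$ has type $1$ when $k\ge7$.*

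*Proof.* Draw the $n_j$ independently and uniformly. For $0<\epsilon<1$, put $h=\epsilon q^{-2\tau}$. Let $\mathcal E_q$ be the event that some $A$ of norm $1$ sends the $n_j$ to within $h$ of $k$ *distinct* lines of $\mathcal R_q$.

Write $A=R_\phi\operatorname{diag}(1,t)R_\psi$, with rotations $R_\phi,R_\psi$ and $|t|\le1$. By the symmetry of $\mathcal R_q$, we may take $0\le\phi\le\pi/q$. Round the three parameters toward zero to multiples of $h$. This leaves $O(q^{-1}h^{-2})$ pairs $(\phi,\psi)$ and increases the distances to at most $4h$.

Fix a rounded $A$ and a line making angle $\vartheta$ with $e^{i\phi}\mathbb R$. If $v$ is its unit normal, then $|A^Tv|\ge\max\{|t|,|\sin\vartheta|\}$. So $An_j$ lies within $4h$ of this line with probability at most
$$Ch/(h+|t|+|\sin\vartheta|).$$
Summed over all lines except one closest to $e^{i\phi}\mathbb R$, these probabilities are at most $P=Chq\log(2q)$. At most one index $j$ uses the remaining line. Hence
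$$\mathbb P(\mathcal E_q)\le\frac C{qh^2}\sum_{t\in h\mathbb Z,\ |t|\le1}P^{k-1}\Big(P+\frac h{h+|t|}\Big)\le C_k\,h^{k-3}q^{k-1}\log^k(2/h).$$
Since $2\tau(k-3)>k$, the sum over $q$ tends to $0$ with $\epsilon$. So for almost every $U$, there is an $\epsilon$ for which no $\mathcal E_q$ occurs.

Fix such a $U$, and let $\|A\|=1$. Choose a nearest line for each $An_j$. If these lines are distinct, then $\Delta_q(A)\ge\epsilon q^{-2\tau}$. If $An_i$ and $An_j$ share a line, then $|\det A|\,|\det(n_i,n_j)|\le2\Delta_q(A)$. Both cases give (2.1). □

Table 1 lists the resulting exponents. Its last two rows come from Theorem 6 below.

**Table 1.** Exponents for almost every $U$. For $k\le6$, every smaller exponent is attained. For $k\ge7$, the listed value itself is attained.

| $k$ | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|
| Stability, power of $d_U$ | 1/3 | 4/9 | 1/2 | 1/2 |
| Minimum distance estimator, power of $1/W$ | 1/6 | 2/9 | 1/4 | 1/4 |
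| Algorithm 2, power of $1/W$ | 1/42 | 2/57 | 1/24 | 1/24 |

## 5. Two illustrative examples

**Thin rhombi.** Choose an orthonormal basis $e_1,e_2$ with $n_j\cdot e_1\ne0$ for all $j$. For small $w>0$, let
$$K_0=\operatorname{conv}\{\pm e_1/2,\pm we_2\},\qquad K_1=K_0+2we_2 .$$
Each $X_jK_0$ is concave on its support and vanishes at the ends, where its slope is $O(w)$. It is therefore $Cw$-Lipschitz. The function $X_jK_1$ is a translate of it by at most $2w$. Thus
$$|K_0\triangle K_1|=2w,\qquad\|X_jK_0-X_jK_1\|_\infty\le Cw^2.\tag{5.1}$$

**Perturbed discs.** Let $K_\pm$ have radial functions $1\pm\epsilon\sin q\phi$, where $\epsilon=1/(10q^2)$. These bodies are convex, and $|K_+\triangle K_-|=8\epsilon$. Reflection in any line of $\mathcal R_q$ exchanges them. So they have equal areas in every half-plane whose normal lies in $\mathcal R_q$.

The derivative of $|K_\pm\cap\{z\cdot e^{i\theta}>x\}|$ in $\theta$ is $\pm\frac12(|p|^2-|p'|^2)$, where $p,p'$ are the ends of the bounding chord. Its absolute value is at most $2\epsilon$. If the normal of a half-plane $H$ makes angle $\zeta$ with $\mathcal R_q$, it follows that
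$$\big||K_+\cap H|-|K_-\cap H|\big|\le4\epsilon\zeta.\tag{5.2}$$

These two examples show that Theorem 3(a) cannot be improved.

**Theorem 5.** *Let $\gamma>0$. An estimate $|K\triangle L|\le C\,d_U(K,L)^\gamma$ holds on $\mathcal K$ if and only if $\gamma\le1/2$ and $U$ has type $1/\gamma-1$.*

*Proof.* Sufficiency is Theorem 3(a). Conversely, (5.1) forces $\gamma\le1/2$. Put $\tau=1/\gamma-1$, let $\|A\|=1$, and write $\Delta=\Delta_q(A)$. If $\Delta\ge|\det A|/4$, then (2.1) holds. Assume the opposite.

Since the $n_j$ are pairwise nonparallel, $|An_j|\ge c$ for all $j$ except possibly one index $j_0$. A rank-one perturbation of norm at most $\Delta$ gives a map $A'$ with $A'n_{j_0}\in\mathcal R_q$. The least singular value of $A$ is $|\det A|>4\Delta$. Hence $|\det A'|\asymp|\det A|$, and every $A'n_j$ makes an angle of at most $C\Delta$ with $\mathcal R_q$.

The bodies $\frac12A'^TK_\pm$ belong to $\mathcal K$. Their symmetric difference has area $D\asymp|\det A|/q^2$. By (5.2), their distance in $d_U$ is at most $CD\Delta$. The assumed estimate gives $\Delta\ge cD^\tau$, which is (2.1). □

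## 6. Application to noisy tomography

We return to (1.1). Fix a finite subset of $\mathcal K$ that is $W^{-1/2}$-dense in the area distance. Let $\hat K$ minimize $\max_j\|F_jL-\hat F_j\|_\infty$ over this subset, where the $\hat F_j$ come from Algorithm 1.

**Theorem 6.** *Suppose that $U$ has type $\tau$ and that (2.3) holds. The following bounds are uniform over $K\in\mathcal K$.*

*(a) Let $0<p<1$ and $\delta=C(pW)^{-1/2}\le1$, with $C$ sufficiently large. With probability at least $1-p$, Algorithms 1 and 2 return a set $L$ with*
$$|K\triangle L|\le C'(pW)^{-1/(6+18\tau)},$$
*using $O(1)$ operations per observation and $(2W)^{O(k)}$ further operations.*

*(b) $\mathbb E|\hat K\triangle K|\le CW^{-1/(2+2\tau)}$.*

*Proof.* Put $\zeta=\max_j\|\hat F_j-F_jK\|_\infty$. By Lemma 1 and Markov's inequality, $\zeta\le\delta$ with probability at least $1-p$. Theorems 1 and 3(b) give (a). For (b), note that $d_U(\hat K,K)\le2\zeta+W^{-1/2}$. Then apply Theorem 3(a), Jensen's inequality and Lemma 1. □

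**Theorem 7.** *Let the errors be Gaussian, and let $R=\inf_{\tilde K}\sup_{K\in\mathcal K}\mathbb E|\tilde K\triangle K|$, where the infimum is over all estimators.*

*(a) For every $U$, every design and all variances with $W\ge1$, we have $R\ge cW^{-1/4}$. Hence, for almost every $U$ with $k\ge7$, condition (2.3) implies*
$$cW^{-1/4}\le R\le CW^{-1/4}.$$

*(b) Take $N$ equispaced points in each direction and $\sigma_{ji}=1$. Then $R=O(N^{-b})$ for some $b>0$ if and only if $U$ has finite type.*

*Proof.* We use the two-point bound [17, Theorem 2.2]: if the laws of the data under $K$ and $L$ have Kullback–Leibler divergence at most $H$, then $R\ge ce^{-H}|K\triangle L|$.

(a) For the rhombi in (5.1), the divergence is at most $CWw^4$. Take $w=cW^{-1/4}$. The upper bound follows from Theorems 4 and 6(b).

(b) Condition (2.3) holds for large $N$, so finite type is sufficient. Conversely, let $d_U(K,L)\le\delta\le1$ with $\delta>0$, and put $f=X_jK-X_jL$. This function has variation at most $8$ and a primitive bounded by $\delta$. Integration by parts gives $\int f^2\le8\delta$. Since $f^2$ has bounded variation,
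$$\sum_if(x_{ji})^2\le C(N\delta+1).$$
With $N=\lceil1/\delta\rceil$, the divergence is bounded. Hence $|K\triangle L|\le CR\le C\delta^b$, and Theorem 5 shows that $U$ has finite type. □

## 7. Conclusions

Four generic projections suffice to recover any convex body in the unit disc from heteroscedastic data satisfying (2.3), with precision and running time polynomial in the inverse error. In the equispaced Gaussian model, the algorithm has a polynomial rate whenever any estimator has one. With seven or more generic directions, the Gaussian minimax risk is of order $W^{-1/4}$. Under (2.3), accuracy and volume of data thus enter this rate only through their total precision.

Several questions remain open:

- Our guarantee for Algorithm 2 is far from the minimax rate, and we do not know whether that rate is attainable in polynomial time.
- For $k=4$ and $k=5$, our upper and lower exponents differ.
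- The lower bound uses thin bodies, so a faster rate may hold when the area is bounded below.
- Theorem 4 does not decide whether any set of directions with rational slopes has finite type.
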